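\documentclass[a4paper,11pt,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Sp}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{The Stochastic Inverse Eigenvalue Problem of Order $n\ge 9$ Needs $n-2$ or $n-1$ Continuous Branches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic inverse eigenvalue problem asks for a stochastic $n\times n$ matrix with a given spectrum.
Steidl and Winkler solved it for nonreal spectra of order three by one explicit formula, proposed an optimization model for general $n$, and described the problem as severely ill-posed.
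We study how far a solution can be made to depend continuously on the spectrum.
Their formula extends to a continuous solver for all spectra of order three, but there is no continuous solver for any $n\ge4$.
For $n\ge 9$, the least number of continuous branches which together solve the problem is $n-2$ or $n-1$.
The lower bound persists for real, simple spectra of positive matrices, even if a sufficiently small error, depending on $n$, is allowed.
Hence any $n-3$ descent runs on the model of Steidl and Winkler fail on a common spectrum, provided that their iterates depend continuously on the spectrum.
Finally, for large $n$ there is a spectrum such that at least $n^{(1/2-o(1))n}$ matrices are needed to come within Frobenius distance one of a solution for all spectra in any of its neighborhoods.
\end{abstract}

\section{Introduction}

A stochastic matrix determines its eigenvalues, and they depend continuously on its entries.
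The stochastic inverse eigenvalue problem (StIEP) goes in the other direction: given the spectrum of a stochastic matrix, one has to find a stochastic matrix with this spectrum.
Up to scaling, the admissible spectra are the same as in the inverse eigenvalue problem for nonnegative matrices (NIEP), see \cite{CG05,JMPP18}.
Most of the literature deals with the existence of solutions.
Sule\u{\i}manova \cite{Su49} treated real spectra with one positive eigenvalue, and Loewy and London \cite{LL78} settled the order three.
Constructive solutions are known in order four \cite{TM07} and, by recent work of Verbeken and Ginis \cite{VG26}, in order five. Both proceed through a list of cases.
Borobia and Canogar \cite{BC17} showed that deciding existence is NP-hard.

For larger matrices, one uses alternating projections \cite{Or06} or minimizes a residual over a matrix manifold \cite{CG98,ZJB16}.
Steidl and Winkler \cite{SW20} extended the model of \cite{ZJB16} so that it represents every stochastic matrix, and proved a convergence theorem for a geometric conjugate gradient method on it.
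For nonreal spectra of order three, they gave a solution which is a linear function of the eigenvalues.
In contrast, they describe the general problem as severely ill-posed and report that the behavior of the algorithms depends strongly on the given eigenvalues.
This raises the question whether a stable formula like theirs exists in higher orders and, if not, how many formulas have to be combined.
The answer is not obvious, since a solver is free to pick any solution and has $n^2-n$ unknowns for only $n-1$ equations.

In this paper, we study the least number $\beta(n)$ of sets into which the spectra of order $n$ can be divided such that a solution can be chosen continuously on each set.
We show that $\beta(n)=1$ if and only if $n\le3$. Our main result is
\[
n-2\ \le\ \beta(n)\ \le\ n-1\qquad\text{for all } n\ge 9 .
\]
The lower bound holds already on a compact set of real, simple spectra of positive matrices, and for approximate solutions with a sufficiently small error.
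Near each of these spectra the problem has a linear solver, so the obstruction is a global one.
If the branches have to be uniformly continuous, then at least $n^{(1-o(1))n}$ of them are needed.

Counting continuous branches goes back to the genus of Schwarz \cite{Sc66} and to the topological complexity of Smale \cite{Sm87}, see also \cite{He96}.
For approximating all roots of a polynomial of degree $n$, Vassiliev \cite{Va88} showed that the number of branches is of order $n$.
That bound comes from the monodromy of the roots, which plays no role here.
We start instead from the observation of Borobia and Canogar \cite{BC17} that a repeated Perron root encodes a partition problem.
The new step is to make $n-2$ independent partitions compete at one spectrum, so that a covering argument of Knaster--Kuratowski--Mazurkiewicz type applies.
We are not aware of earlier lower bounds on the number of branches for StIEP or NIEP.

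Section~\ref{sec:prelim} contains the definitions and two known lemmas.
In Section~\ref{sec:small}, we extend the formula of \cite{SW20} to all spectra of order three and show that it has no continuous analogue in higher orders.
The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.
Section~\ref{sec:descent} deals with descent methods for the model of \cite{SW20} and with the number of starting points.
The counting argument for the latter is given in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $1_n$ be the vector of $n$ ones and
\[
\St(n)\coloneqq\{A\in\R_{\ge0}^{n,n}: A1_n=1_n\}.
\]
We regard the spectrum $\sigma(A)$ as a multiset and measure the distance of two spectra by
\[
d(\Lambda,\Lambda')\coloneqq\min_{\pi}\max_{j}|\lambda_j-\lambda'_{\pi(j)}|,
\]
where $\pi$ runs through all permutations.
This metric induces the same topology as the coefficients of the characteristic polynomial.
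In particular, $\sigma$ is continuous and $\Sp(n)\coloneqq\sigma(\St(n))$ is compact.
A \emph{solution} for $\Lambda\in\Sp(n)$ is a matrix $A\in\St(n)$ with $\sigma(A)=\Lambda$.

Let $X\subseteq\Sp(n)$ and $\varepsilon\ge0$.
We call $\Phi\colon X\to\St(n)$ an \emph{$\varepsilon$-solver} on $X$ if
\[
d\bigl(\sigma(\Phi(\Lambda)),\Lambda\bigr)\le\varepsilon\qquad\text{for all }\Lambda\in X,
\]
and a \emph{solver} if this holds with $\varepsilon=0$.
The \emph{number of branches} $\beta(n)$ is the least $k$ such that $\Sp(n)=X_1\cup\ldots\cup X_k$, where each $X_j$ carries a continuous solver.
The sets $X_j$ are arbitrary, and continuity refers to their relative topology.
For example, if StIEP is solved by a finite tree of comparisons and continuous operations, then the inputs reaching a given leaf form such a set. Thus the tree has at least $\beta(n)$ leaves.

For $\Lambda=\{1,\lambda_2,\ldots,\lambda_n\}$ and $\tau\in[0,1]$, we set
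\[
\Lambda_\tau\coloneqq\{1,\tau\lambda_2,\ldots,\tau\lambda_n\},\qquad J_n\coloneqq\tfrac1n1_n1_n^\tT .
\]
Note that $d(\Lambda,\Lambda_\tau)\le1-\tau$ for $\Lambda\in\Sp(n)$.
The following lemma is a special case of Brauer's theorem \cite{Br52}.

\begin{lemma}\label{lem:shrink}
If $A$ is a solution for $\Lambda$, then $\tau A+(1-\tau)J_n$ is a solution for $\Lambda_\tau$. It is positive if $\tau<1$.
\end{lemma}

\begin{proof}
The matrix is stochastic and acts on the quotient $\C^n/\C1_n$ as $\tau A$ does.
\end{proof}

The next lemma turns certain instances of StIEP into bin packing problems.
Part i) is the argument used in \cite[Lemma 4.1]{BC17}.
Part ii) is Sule\u{\i}manova's theorem, realized by companion matrices as in \cite{Fr78}, together with its complex extension by \v{S}migoc \cite{Sm04}.
We include the short proofs.

\begin{lemma}\label{lem:bins}
Let $\Lambda$ consist of $k$ ones and a self-conjugate list $\Gamma$ of numbers with negative real parts.
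\begin{itemize}
\item[\textup{i)}]
The Frobenius normal form of a nonnegative matrix $A$ with spectrum $\Lambda$ has exactly $k$ irreducible diagonal blocks, each with the simple eigenvalue $1$.
They split $\Gamma$ into $k$ self-conjugate, possibly empty lists, each of sum at least $-1$.
If $A$ is stochastic, then the normal form is block diagonal.
\item[\textup{ii)}]
If $|\mu|\le-2\,\mathrm{Re}\,\mu$ for all $\mu\in\Gamma$, then every such splitting of $\Gamma$ comes from a stochastic matrix.
\end{itemize}
\end{lemma}

\begin{proof}
i) By the Perron--Frobenius theorem, the spectral radius of an irreducible diagonal block $G$ is a simple eigenvalue of $G$. This includes the blocks of order one.
Since $1$ is the only nonnegative number in $\Lambda$, there are $k$ blocks, all of spectral radius $1$.
The bound on the sums says that $\mathrm{tr}\,G\ge0$.
Let $A$ be stochastic, let $G$ have order $r$, and let $u$ be a positive left Perron vector of $G$.
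Then $1_r-G1_r\ge0$ and $u^\tT(1_r-G1_r)=0$.
Hence $G$ is stochastic, and the rows of $A$ passing through $G$ vanish outside $G$.

ii) By taking direct sums, we may assume $k=1$.
Let $p(z)=z^r-c_1z^{r-1}-\ldots-c_r$ with all $c_j\ge0$, and put $c_j\coloneqq0$ for $j>r$.
Let $0<x\le c_1$ and $0\le v\le x^2$.
Multiplication of $p$ by $z^2+xz+v$ replaces the $c_j$ by
\[
c_1-x,\qquad c_2+xc_1-v,\qquad c_j+xc_{j-1}+vc_{j-2}\quad(j\ge3),
\]
which are again nonnegative. The same holds for the factor $z+x$, with $v=0$.
We start with $z-1$ and multiply successively by the real factors belonging to $\Gamma$.
The condition $x\le c_1$ holds in each step, since $c_1$ is the sum of the roots and $\Gamma$ has sum at least $-1$.
For a conjugate pair we have $v=|\mu|^2\le(2\,\mathrm{Re}\,\mu)^2=x^2$.
The companion matrix of the final polynomial $p$, with ones on the superdiagonal and last row $(c_r,\ldots,c_1)$, is stochastic because $p(1)=0$.
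\end{proof}

\section{Stochastic $3\times3$ and $4\times4$ Matrices}\label{sec:small}

By \cite[Corollary 3.4]{SW20}, which rests on \cite{LL78}, the set $\Sp(3)$ is the union of the closed sets
\begin{align*}
X_{\C}&\coloneqq\bigl\{\{1,\lambda_R\pm i\lambda_I\}:\ \lambda_R\ge-\tfrac12,\ 0\le\sqrt3\,\lambda_I\le1-\lambda_R\bigr\},\\
X_{\R}&\coloneqq\bigl\{\{1,\lambda_2,\lambda_3\}:\ 1\ge\lambda_2\ge\lambda_3\ge-1,\ \lambda_2+\lambda_3\ge-1\bigr\}.
\end{align*}
On $X_\C$, a solution is the circulant matrix from \cite[Proposition 3.6]{SW20},
\begin{equation}\label{eq:circ}
\tfrac13\,\mathrm{circ}\bigl(1+2\lambda_R,\ 1-\lambda_R-\sqrt3\lambda_I,\ 1-\lambda_R+\sqrt3\lambda_I\bigr).
\end{equation}
We continue it to $X_\R$. In the first case of the proof, the matrix is the symmetric one of Perfect and Mirsky \cite{PM65}.

\begin{proposition}\label{prop:three}
Formula \eqref{eq:circ} extends to a continuous solver on $\Sp(3)$.
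\end{proposition}

\begin{proof}
On $X_\R$ we set $a\coloneqq\max\{0,\frac16(2+\lambda_2+3\lambda_3)\}$ and
\[
A\coloneqq\begin{pmatrix}a&b&c\\ b&a&c\\ g&g&1-2g\end{pmatrix},\qquad
b\coloneqq a-\lambda_3,\quad c\coloneqq1+\lambda_3-2a,\quad g\coloneqq a-\frac{\lambda_2+\lambda_3}2 .
\]
The rows of $A$ sum to one, $(1,-1,0)^\tT$ is an eigenvector for $\lambda_3$, and $\mathrm{tr}\,A=1+\lambda_2+\lambda_3$.
Thus $A$ has the required spectrum.
If $2+\lambda_2+3\lambda_3\ge0$, then
\[
b=\tfrac16(2+\lambda_2-3\lambda_3),\qquad c=g=\tfrac13(1-\lambda_2),\qquad 1-2g=\tfrac13(1+2\lambda_2)
\]
are nonnegative.
Otherwise, we have $a=0$, $\lambda_3<0$ and $-1\le\lambda_2+\lambda_3<-2(1+\lambda_3)\le0$, so that $A$ is again nonnegative.
On $X_\R\cap X_\C$ it holds that $\lambda_2=\lambda_3\ge-\frac12$, and both formulas give $\lambda_2I_3+(1-\lambda_2)J_3$.
Hence they define a continuous map on $\Sp(3)$.
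\end{proof}

In order four, the situation changes.

\begin{example}\label{ex:four}
For small $u>0$, consider the two spectra
\[
\{1,1,-\tfrac12-u,-\tfrac12-u\}\qquad\text{and}\qquad\{1,1,-\tfrac12+iu,-\tfrac12-iu\}.
\]
By Lemma~\ref{lem:bins}, both belong to $\Sp(4)$.
In the first one, the negative eigenvalues are too large to share a block, so every solution has two blocks of order two.
In the second one, the conjugate eigenvalues cannot be separated, so every solution has blocks of orders one and three.
As $u\to0$, the two spectra have the same limit.
\end{example}

Several copies of this example produce a jump which is comparable to the diameter $\sqrt{2n}$ of $\St(n)$ in the Frobenius norm.

\begin{thm}\label{thm:jump}
For $n\ge4$, there exist arbitrarily close spectra $\Lambda,\Lambda'\in\Sp(n)$ such that all solutions $A$ for $\Lambda$ and $A'$ for $\Lambda'$ fulfill
\[
\|A-A'\|_F^2\ge\tfrac12\lfloor n/4\rfloor .
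\]
A continuous solver on $\Sp(n)$ exists if and only if $n\le3$.
\end{thm}

\begin{proof}
Let $k\coloneqq\lfloor n/4\rfloor$ and $0<u<\frac12$.
Let $\Lambda$ consist of $n-2k$ ones and $2k$ copies of $-\frac12-u$, and let $\Lambda'$ consist of $n-2k$ ones and $k$ copies of the pair $-\frac12\pm iu$.
Then $d(\Lambda,\Lambda')\le\sqrt2\,u$, and both spectra belong to $\Sp(n)$ by Lemma~\ref{lem:bins}\,ii).
By Lemma~\ref{lem:bins}\,i), the matrix $A$ has $n-4k$ blocks of order one, and its other blocks have order two and trace less than $\frac12$.
The matrix $A'$ has $n-3k$ blocks of order one.
Hence there are at least $k$ indices $j$ with $a'_{jj}=1$ which belong to a block of order two of $A$.
Each of these rows contributes $2(1-a_{jj})^2\ge\frac12$ to $\|A-A'\|_F^2$.

A continuous solver on the compact set $\Sp(n)$ would be uniformly continuous, so there is none for $n\ge4$.
The case $n=3$ is Proposition~\ref{prop:three}, for $n=2$ we take $\lambda_2I_2+(1-\lambda_2)J_2$, and $n=1$ is trivial.
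\end{proof}

\section{Upper Bound on the Number of Branches}\label{sec:upper}

Besides the Tarski--Seidenberg theorem, we use two standard facts on semialgebraic sets, see \cite[Chapters 3, 4 and 6]{vdD98}.
\begin{itemize}
\item[(S1)] A surjective semialgebraic map has a semialgebraic, not necessarily continuous, right inverse.
\item[(S2)] A semialgebraic map on a nonempty semialgebraic set $Y$ becomes continuous after a suitable semialgebraic subset of smaller dimension is removed from $Y$.
\end{itemize}
Applying (S2) repeatedly, we can divide $Y$ into $\dim Y+1$ sets on each of which the map is continuous.
Since $\Sp(n)$ has dimension $n-1$, this gives $\beta(n)\le n$.
Lemma~\ref{lem:shrink} saves one more branch.

\begin{proposition}\label{prop:upper}
For $n\ge3$, it holds that $\beta(n)\le n-1$.
\end{proposition}

\begin{proof}
For $A\in\St(n)$, we write
\[
\det(zI_n-A)=(z-1)(z^{n-1}+c_1z^{n-2}+\ldots+c_{n-1})
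\]
and $c(A)\coloneqq(c_1,\ldots,c_{n-1})$.
This identifies $\Sp(n)$ with the compact semialgebraic set $L\coloneqq c(\St(n))\subset\R^{n-1}$.
It contains a neighborhood of $0$, since every self-conjugate list $\{1,\lambda_2,\ldots,\lambda_n\}$ with $|\lambda_j|\le\frac1{2n}$ for $j\ge2$ belongs to $\Sp(n)$, see \cite[Proposition 7.1]{SW20}.
For $r\ge0$, let
\[
r\cdot c\coloneqq(rc_1,r^2c_2,\ldots,r^{n-1}c_{n-1}).
\]
Then $\Lambda\mapsto\Lambda_\tau$ corresponds to $c\mapsto\tau\cdot c$.
Every $c\ne0$ has a unique representation $c=r(c)\cdot\theta(c)$ with $r(c)>0$ and $\theta(c)$ in the unit sphere $\mathbb S^{n-2}$.
Both $r(c)$ and $\theta(c)$ are continuous in $c$, and $r(c)\to0$ as $c\to0$.

The function $R(\theta)\coloneqq\max\{r\ge0:r\cdot\theta\in L\}$ on $\mathbb S^{n-2}$ is semialgebraic and bounded from below by some $r_0>0$.
By (S1), there is a semialgebraic map $\Psi\colon\mathbb S^{n-2}\to\St(n)$ with $c(\Psi(\theta))=R(\theta)\cdot\theta$.
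By (S2), the sphere is the union of sets $Y_1,\ldots,Y_{n-1}$ on each of which $(R,\Psi)$ is continuous.
We define $\Phi(0)\coloneqq J_n$ and, for $c\in L\setminus\{0\}$,
\[
\Phi(c)\coloneqq\tau\,\Psi(\theta(c))+(1-\tau)J_n,\qquad\tau\coloneqq\frac{r(c)}{R(\theta(c))}\in(0,1].
\]
By Lemma~\ref{lem:shrink}, this is a solver.
It is continuous at $0$ because $\tau\le r(c)/r_0$.
Hence it is continuous on each of the $n-1$ sets $\{0\}\cup\{c\in L\setminus\{0\}:\theta(c)\in Y_j\}$.
\end{proof}

\section{Lower Bound on the Number of Branches}\label{sec:lower}

In Example~\ref{ex:four}, two ways of distributing the eigenvalues among the blocks compete.
We will now construct a spectrum at which the competing distributions span a polytope of dimension $n-3$.

\paragraph{A covering lemma.}
The following lemma is a variant of the theorem of Knaster, Kuratowski and Mazurkiewicz \cite{KKM29}.
We will apply it at a generic point of a polytope, as in the polytopal Sperner lemma of \cite{DPS02}.

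\begin{lemma}\label{lem:cover}
Let $\ball$ be a closed ball around $0$ in a Euclidean space $E$, and let $(f_I)_{I\in\mathcal I}$ be a finite family of vectors in $E$.
Let $\ball=Y_1\cup\ldots\cup Y_k$ with arbitrary sets $Y_j$, and let $\ell_j\colon Y_j\to\mathcal I$ be locally constant maps such that
\[
\langle f_{\ell_j(y)},y\rangle<0\qquad\text{for all }y\in Y_j\cap\partial\ball .
\]
Then $0$ is a convex combination of at most $k$ of the vectors $f_I$.
\end{lemma}

\begin{proof}
The sets $C_I\coloneqq\{y\in\partial\ball:\langle f_I,y\rangle\ge0\}$ are closed.
For $y\in Y_j$, we choose $r_j(y)\in(0,1)$ such that the open ball of radius $2r_j(y)$ around $y$ contains no point of $C_{\ell_j(y)}$ and no $y'\in Y_j$ with $\ell_j(y')\ne\ell_j(y)$.
Let $U_{j,I}$ be the union of the open balls of radius $r_j(y)$ around the points $y\in Y_j$ with $\ell_j(y)=I$.
If the balls around $y,y'\in Y_j$ meet, then $\|y-y'\|<2\max\{r_j(y),r_j(y')\}$ and therefore $\ell_j(y)=\ell_j(y')$.
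Thus, for fixed $j$, the sets $U_{j,I}$ are pairwise disjoint.

It follows that every point of $\ball$ lies in at least one and at most $k$ of the open sets $U_I\coloneqq\bigcup_jU_{j,I}$.
Moreover, $U_I\cap C_I=\emptyset$. Hence the continuous map
\[
\psi(y)\coloneqq\sum_{I\in\mathcal I}\mathrm{dist}(y,E\setminus U_I)\,f_I
\]
fulfills $\langle\psi(y),y\rangle<0$ on $\partial\ball$.
Suppose that $\psi$ has no zero in $\ball$, and let $R$ be the radius of $\ball$.
By Brouwer's theorem, $R\psi/\|\psi\|$ has a fixed point $y$. It lies on $\partial\ball$ and fulfills $\langle\psi(y),y\rangle>0$, a contradiction.
At a zero of $\psi$, we normalize the coefficients and obtain the required convex combination.
\end{proof}

\paragraph{Special weights.}
For $w\in\R^m$ and $I\subseteq\{1,\ldots,m\}$, let $\chi_I$ be the indicator vector of $I$ and $w(I)\coloneqq\langle w,\chi_I\rangle$.
We need weights whose most balanced bipartitions determine them up to a factor.
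The weights have to be distinct, since they will become eigenvalues which we must be able to tell apart.

\begin{lemma}\label{lem:weights}
For every $m\ge7$, there exist integers $0<w_1<\ldots<w_m$ with odd sum $2q-1$ such that the affine hull of $\{\chi_I:w(I)=q\}$ has dimension $m-1$.
\end{lemma}

\begin{proof}
The affine hull is contained in the hyperplane $\langle w,\cdot\rangle=q$, so its dimension is at most $m-1$.
We prove the claim by induction, together with the inequality $w_1+w_m<q$.

For $m=7$, we take $w=(1,2,3,4,5,6,8)$ and $q=15$. Then $w_1+w_7=9<q$.
Let us name the indices by their weights. The following sets have weight $15$:
\begin{gather*}
\{1,6,8\},\quad\{2,5,8\},\quad\{3,4,8\},\quad\{1,2,4,8\},\\
\{1,2,3,4,5\},\quad\{2,3,4,6\},\quad\{1,3,5,6\},\quad\{4,5,6\}.
\end{gather*}
Suppose that $u(I)$ has the same value on all of them.
The sets in the first row, and the complements in $\{1,\ldots,6\}$ of those in the second row, give
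\begin{gather*}
u_1+u_6=u_2+u_5=u_3+u_4=u_1+u_2+u_4,\\
u_6=u_1+u_5=u_2+u_4=u_1+u_2+u_3 .
\end{gather*}
The first equations of the two lines imply $u_2=2u_1$.
Then we obtain successively $u_3=3u_1$, $u_6=6u_1$, $u_5=5u_1$ and $u_4=4u_1$.
Comparing $\{1,6,8\}$ with $\{4,5,6\}$ yields $u_8=8u_1$.
Thus $u$ is a multiple of $w$, and the affine hull has dimension six.

Now let $w$ and $q$ be given for some $m\ge7$. We set
\[
w'\coloneqq(w_2,\ldots,w_m,\,q-w_1,\,q),\qquad q'\coloneqq2q-w_1 .
\]
The entries of $w'$ are strictly increasing since $w_1+w_m<q$, and their sum is $2q'-1$.
Further, $w_1+w_2<q$ gives $w'_1+w'_{m+1}=w_2+q<q'$.
The injective affine map
\[
(v_1,\ldots,v_m)\mapsto(v_2,\ldots,v_m,\,1-v_1,\,v_1)
\]
sends indicator vectors of $w$-weight $q$ to indicator vectors of $w'$-weight $q'$.
On its image, the last two coordinates sum to one.
The vector $(0,\ldots,0,1,1)$ also has $w'$-weight $q'$ and lies outside this image.
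Hence the dimension of the affine hull increases by one.
\end{proof}

\paragraph{The lower bound.}
As in \cite{SW20}, let $t$ denote the number of pairs of nonreal eigenvalues.

\begin{thm}\label{thm:lower}
Let $t\ge0$ and $n\ge\max\{t+9,\,2t+2\}$.
Then there exist $\varepsilon>0$ and a compact set $\mathcal K\subset\Sp(n)$ with the following properties:
\begin{itemize}
\item[\textup{i)}] Every $\Lambda\in\mathcal K$ is the spectrum of a positive stochastic matrix, and it consists of $n$ distinct numbers with exactly $t$ nonreal pairs.
\item[\textup{ii)}] If $\mathcal K=X_1\cup\ldots\cup X_k$ and each $X_j$ carries a continuous $\varepsilon$-solver, then $k\ge n-t-2$.
\end{itemize}
\end{thm}

\begin{proof}
Set $m\coloneqq n-t-2$, so that $m\ge7$ and $m\ge t$.
Let $w$ and $q$ be as in Lemma~\ref{lem:weights}, and let
\[
\mathcal I\coloneqq\{I:w(I)=q\},\qquad E\coloneqq\{y\in\R^m:\langle w,y\rangle=0\}.
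\]

1. \emph{The vectors $f_I$.}
The convex hull of the $\chi_I$, $I\in\mathcal I$, has dimension $m-1$, while that of any $m-1$ of them has smaller dimension.
Hence we can choose a point $g$ in the relative interior of the former which lies in none of the latter.
The vectors $f_I\coloneqq\chi_I-g\in E$ then fulfill
\begin{gather}
\min_{I\in\mathcal I}\,\langle f_I,y\rangle<0\quad\text{for all }y\in E\setminus\{0\},\label{eq:neg}\\
0\text{ is not a convex combination of fewer than $m$ of the }f_I.\label{eq:generic}
\end{gather}

2. \emph{A ball of spectra.}
Let $\ball\subset E$ be a closed ball around $0$ on which $\|y\|_1<\frac12$. For $y\in\ball$, we set
\[
x=x(y)\coloneqq\frac{w+y}{q+\min_{I\in\mathcal I}y(I)} .
\]
Then $0<x_1<\ldots<x_m$, and for every $I\subseteq\{1,\ldots,m\}$ we have
\begin{equation}\label{eq:fit}
x(I)\le1\quad\Longleftrightarrow\quad w(I)<q,\ \text{ or }\ I\in\mathcal I\text{ and }y(I)=\min_{I'\in\mathcal I}y(I').
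\end{equation}
By the $j$-th \emph{item} we mean the pair $-\frac12x_j(1\pm i)$ if $j\le t$, and the number $-x_j$ if $j>t$.
In both cases its sum is $-x_j$.
Let $\Lambda(y)$ consist of two ones and the $m$ items. These are $n$ numbers, which depend continuously on $y$.
Choose $I\in\mathcal I$ minimizing $y(I)$.
Its complement has weight $q-1$, so both sets fulfill the condition in \eqref{eq:fit}.
By Lemma~\ref{lem:bins}\,ii), we obtain $\Lambda(y)\in\Sp(n)$.

3. \emph{Labels of exact solutions.}
Consider the compact set
\[
Z\coloneqq\{(y,A)\in\ball\times\St(n):\sigma(A)=\Lambda(y)\}.
\]
For $(y,A)\in Z$, Lemma~\ref{lem:bins}\,i) shows that $A$ has two irreducible blocks.
They divide the items into two sets, each of $x$-weight at most $1$.
Since the total $w$-weight is $2q-1$, exactly one of these sets has $w$-weight at least $q$.
We call this set $I$ the \emph{label} of $(y,A)$.
By \eqref{eq:fit}, it belongs to $\mathcal I$ and minimizes $y(I)$, and hence also $\langle f_I,y\rangle=y(I)-\langle g,y\rangle$.
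Let $Z_I$ be the set of pairs with label $I$. By \eqref{eq:neg}, the set $Z_I$ is disjoint from the closed set
\[
D_I\coloneqq\{(y,A)\in\partial\ball\times\St(n):\langle f_I,y\rangle\ge0\}.
\]

A pair $(y,A)\in Z$ has the label $I\in\mathcal I$ if and only if there is a nonempty proper index set $K\subset\{1,\ldots,n\}$ with two properties:
one of the two off-diagonal blocks of $A$ with respect to $K$ and its complement vanishes,
and the spectrum of the principal submatrix on $K$ consists of $1$ and the items in $I$.
For fixed $K$, these are closed conditions.
Thus the sets $Z_I$ are compact, and they are pairwise disjoint.

4. \emph{Labels of approximate solutions.}
By Step 3, the sets $Z_I$ have pairwise disjoint open neighborhoods $W_I$ in $\ball\times\St(n)$ with $W_I\cap D_I=\emptyset$.
Outside their union, which has a compact complement, the continuous function $d(\sigma(A),\Lambda(y))$ is positive.
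Hence there is $\varepsilon\in(0,1)$ such that, for $(y,A)\in\ball\times\St(n)$,
\begin{equation}\label{eq:robust}
d\bigl(\sigma(A),\Lambda(y)\bigr)\le2\varepsilon\quad\Longrightarrow\quad(y,A)\in W_I\ \text{ for exactly one }I\in\mathcal I .
\end{equation}
We set $\tau\coloneqq1-\varepsilon$ and $\mathcal K\coloneqq\{\Lambda(y)_\tau:y\in\ball\}$.
This set is compact. Its members consist of $1$, $\tau$ and the items multiplied by $\tau$, so i) follows from Lemma~\ref{lem:shrink}.

5. \emph{Conclusion.}
Let $\Phi_j$ be continuous $\varepsilon$-solvers on sets $X_1,\ldots,X_k$ covering $\mathcal K$.
The sets $Y_j\coloneqq\{y\in\ball:\Lambda(y)_\tau\in X_j\}$ cover $\ball$.
Since $d(\Lambda(y),\Lambda(y)_\tau)\le\varepsilon$, implication \eqref{eq:robust} shows that for $y\in Y_j$ there is a unique $\ell_j(y)\in\mathcal I$ with
\[
\bigl(y,\Phi_j(\Lambda(y)_\tau)\bigr)\in W_{\ell_j(y)} .
\]
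The map $\ell_j$ is locally constant, because $\Phi_j$ is continuous and the $W_I$ are open.
For $y\in Y_j\cap\partial\ball$, we have $\langle f_{\ell_j(y)},y\rangle<0$, because $W_I\cap D_I=\emptyset$.
Now Lemma~\ref{lem:cover} and \eqref{eq:generic} give $k\ge m$.
\end{proof}

Taking $t=0$ and using Proposition~\ref{prop:upper}, we arrive at our main result.

\begin{thm}\label{thm:main}
For all $n\ge9$, it holds that $n-2\le\beta(n)\le n-1$.
\end{thm}

We do not know which of the two values is attained.
For $4\le n\le8$, our results give only $2\le\beta(n)\le n-1$.
The tolerance $\varepsilon$ in Theorem~\ref{thm:lower} comes from a compactness argument, and we do not estimate it.

\begin{remark}
On $\mathcal K$ the problem is locally well-posed.
Indeed, let $A=T\,\mathrm{diag}(\Lambda)\,T^{-1}$ be a positive solution for $\Lambda\in\mathcal K$.
Then $T\,\mathrm{diag}(\Lambda')\,T^{-1}$ is a positive solution for all $\Lambda'\in\Sp(n)$ near $\Lambda$, ordered accordingly.
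This is a linear formula of the same kind as \eqref{eq:circ}.
By Theorem~\ref{thm:lower}, such local formulas cannot be merged into fewer than $n-t-2$ continuous ones.
\end{remark}

\begin{remark}\label{rem:niep}
Theorem~\ref{thm:main} and the last assertion of Theorem~\ref{thm:jump} also hold for NIEP, where the inputs are all spectra of nonnegative matrices and the solver may return any nonnegative matrix.
Every such spectrum has the form $\rho\Lambda$ with its spectral radius $\rho\ge0$ and $\Lambda\in\Sp(n)$, see \cite[Lemma 3.3]{SW20}.
Thus $\rho\Lambda\mapsto\rho\,\Phi(\Lambda)$ extends every continuous branch $\Phi$, which gives the upper bounds.
In the proof of Theorem~\ref{thm:jump}, nonnegative matrices $A$ and $A'$ still have an index $j$ with $a_{jj}<\frac12$ and $a'_{jj}=1$.
In Step 3 above, the label is defined for nonnegative matrices as well.
The finitely many sets $Z_I$ remain closed and disjoint, so the label is locally constant, and Lemma~\ref{lem:cover} applies to exact solvers on the spectra $\Lambda(y)$.
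In particular, the case distinctions in \cite{TM07,VG26} cannot be replaced by one continuous construction.
\end{remark}

\section{Descent Methods and Starting Points}\label{sec:descent}

\paragraph{Continuous descent methods.}
The model of \cite{SW20} minimizes
\[
F_\Lambda(\omega)\coloneqq\tfrac12\bigl\|S\circ S-Q\,T_{ab}\,(D(\Lambda)+V)\,T_{ab}^{-1}\,Q^\tT\bigr\|_F^2
\]
over the points $\omega=(S,Q,V,a,b)$ of a product manifold $\mathcal M_t$.
Here $S$ has rows of norm one, $\circ$ is the componentwise product, and $Q$ is orthogonal.
Further, $D(\Lambda)$ is the real block diagonal matrix of the eigenvalues, $V$ is strictly block upper triangular, and $T_{ab}$ is block diagonal with an identity block and $t$ blocks from $\mathrm{SL}(2)$.
The model of \cite{ZJB16} is the case $T_{ab}=I_n$.
In both models, $S\circ S$ is stochastic and the subtracted matrix has the spectrum $\Lambda$.

Let $\mathcal K$ be the set from Theorem~\ref{thm:lower}.
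We order the real eigenvalues and the conjugate pairs by their real parts, so that $F_\Lambda(\omega)$ is continuous on $\mathcal K\times\mathcal M_t$.
By a \emph{continuous descent run} we mean a sequence of continuous maps $\omega^{(r)}\colon\mathcal K\to\mathcal M_t$, $r=0,1,\ldots$, such that $F_\Lambda(\omega^{(r)}(\Lambda))$ is nonincreasing in $r$ for each $\Lambda$.
An example is the Riemannian gradient flow at the times $r$, started at a point which is fixed or depends continuously on $\Lambda$.
The flow exists for all positive times, since $F_\Lambda$ has compact level sets by \cite[Proposition 4.2]{SW20}.

\begin{corollary}\label{cor:runs}
Let $t\ge0$ and $n\ge\max\{t+9,2t+2\}$.
There exists $\eta>0$ such that for any $k<n-t-2$ continuous descent runs $(\omega_j^{(r)})_r$, $j=1,\ldots,k$, there is a spectrum $\Lambda\in\mathcal K$ with
\[
F_\Lambda\bigl(\omega_j^{(r)}(\Lambda)\bigr)\ge\eta\qquad\text{for all $j$ and all $r$}.
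\]
\end{corollary}

\begin{proof}
The map $\sigma$ is uniformly continuous on a compact neighborhood of $\St(n)$.
Hence there is $\eta>0$ such that $F_\Lambda(\omega)<\eta$ implies $d(\sigma(S\circ S),\Lambda)\le\varepsilon$, with $\varepsilon$ from Theorem~\ref{thm:lower}.
Thus each of the relatively open sets
\[
X_j^{(r)}\coloneqq\bigl\{\Lambda\in\mathcal K:F_\Lambda\bigl(\omega_j^{(r)}(\Lambda)\bigr)<\eta\bigr\}
\]
carries a continuous $\varepsilon$-solver.
By Theorem~\ref{thm:lower}, the compact sets $\mathcal K\setminus\bigcup_jX_j^{(r)}$ are nonempty.
They decrease with $r$, so they have a common point.
\end{proof}

The corollary does not cover the backtracking line search of \cite{SW20}, whose step sizes may depend discontinuously on $\Lambda$.
It shows that a descent method with fewer than $n-t-2$ runs can succeed on all spectra only by using such discontinuities.

\paragraph{Starting points.}
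The last result does not refer to a particular method.
Suppose that the spectrum is known in advance to any desired precision, and that we want to prepare a list of matrices one of which is near a solution.
For $\Lambda^*\in\Sp(n)$ and $\delta>0$, let $N(\Lambda^*,\delta)$ be the least cardinality of a set $\mathcal B\subset\R^{n,n}$ with the following property:
\begin{equation}\label{eq:net}
\begin{gathered}
\text{every $\Lambda\in\Sp(n)$ in some neighborhood of $\Lambda^*$ has a solution $A$}\\
\text{with $\|A-B\|_F\le\delta$ for some $B\in\mathcal B$.}
\end{gathered}
\end{equation}
This number is finite, since $\St(n)$ is compact.
For $n\le3$ it is always one, by Theorem~\ref{thm:jump}.

\begin{thm}\label{thm:starts}
Let $0<\gamma'<\gamma\le1$.
For all sufficiently large $n$, there exists a real spectrum $\Lambda^*\in\Sp(n)$ with
\[
N\bigl(\Lambda^*,n^{1/2-\gamma}\bigr)\ge n^{\gamma'n}.
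\]
\end{thm}

The proof is given in the appendix.
The choice $\gamma=\frac12$ corresponds to the distance one.
For small $\gamma$, the allowed distance is almost of the order of the diameter of $\St(n)$, and the bound is still superexponential.
The theorem also shows that the branches in Proposition~\ref{prop:upper} cannot be made uniformly continuous for large $n$.

\begin{corollary}\label{cor:uniform}
Let $0<\gamma'<1$ and let $n$ be sufficiently large.
If $\Sp(n)=X_1\cup\ldots\cup X_k$ and each $X_j$ carries a uniformly continuous solver, then $k\ge n^{\gamma'n}$.
\end{corollary}

\begin{proof}
Each solver extends continuously to the closure of its domain.
Let $\Lambda^*$ be given by Theorem~\ref{thm:starts} with $\gamma=1$, and let $\mathcal B$ consist of the values at $\Lambda^*$ of those extensions which are defined there.
The other domains miss a neighborhood of $\Lambda^*$.
Hence $\mathcal B$ fulfills \eqref{eq:net} for every $\delta>0$, and $k\ge|\mathcal B|\ge n^{\gamma'n}$.
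\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Theorem \textup{\ref{thm:starts}}]
We fix an even integer $h\ge2$ with
\begin{equation}\label{eq:h}
\frac{\gamma(h-1)-1}{h+1}>\gamma' .
\end{equation}
All constants below, including those in the $O$-notation, are independent of $n$.
Since $h+1$ is odd, we can write $n=(h+1)k+2l$ with $0\le l\le h$.
Let $\delta\coloneqq n^{1/2-\gamma}$ and $M\coloneqq\lceil n^\gamma\rceil\le n$.

1. \emph{Many packings with one spectrum.}
Fix distinct positive numbers $\xi_1,\ldots,\xi_h$ with sum one.
Choose $\kappa>0$ so small that the intervals $H_j\coloneqq[\xi_j-h\kappa,\xi_j+h\kappa]$ are pairwise disjoint and contained in $(0,1)$.
A \emph{type} is a vector
\[
x=\xi+\frac{\kappa}{M}\,\nu\in\R^h,\qquad\nu_1,\ldots,\nu_{h-1}\in\{1,\ldots,M\},\quad\nu_h=-(\nu_1+\ldots+\nu_{h-1}).
\]
Its coordinates fulfill $x_j\in H_j$ and sum to one.
A \emph{packing} is a multiset $P$ of $k$ types. There are at least $M^{(h-1)k}/k!$ packings.
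To $P$ we associate the $k$ lists $\{1,-x_1,\ldots,-x_h\}$, $x\in P$, and $l$ copies of the list $\{1,-1\}$.
We say that $A\in\St(n)$ \emph{realizes} $P$ if it is permutation similar to a block diagonal matrix whose blocks have these lists as spectra.
By Lemma~\ref{lem:bins}\,ii), the union $\Lambda(P)$ of the lists belongs to $\Sp(n)$.

The coordinates of all types together take at most $2hM$ values.
Hence there are at most $2^{n+2hM}=\e^{O(n)}$ different spectra $\Lambda(P)$.
Since $k!\le n^k$, there exist a spectrum $\Lambda^*$ and a set $\mathcal P$ of packings with $\Lambda(P)=\Lambda^*$ for all $P\in\mathcal P$ and
\begin{equation}\label{eq:many}
|\mathcal P|\ge n^{(\gamma(h-1)-1)k}\,\e^{-O(n)} .
\end{equation}
Let $\mathcal B$ be a finite set fulfilling \eqref{eq:net}.

2. \emph{Every $P\in\mathcal P$ is realized within distance $\delta$ of $\mathcal B$.}
We perturb the $k$ vectors of $P$ such that the coordinates of each vector still sum to one.
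Consider a subset of the $hk$ coordinates which is not a union of whole vectors.
Its sum is a nonconstant affine function of the perturbation.
Avoiding finitely many hyperplanes, we therefore find arbitrarily small perturbations for which the $k$ vectors are the only subsets with sum one.

The perturbed spectrum belongs to $\Sp(n)$ by Lemma~\ref{lem:bins}\,ii), and its sum is zero.
By Lemma~\ref{lem:bins}\,i), each of its solutions is, up to permutation similarity, block diagonal with $k+l$ blocks, all of trace zero.
Thus the negative eigenvalues of each block sum to $-1$, and the spectra of the blocks are the perturbed lists of $P$.
By \eqref{eq:net}, one of these solutions lies within distance $\delta$ of $\mathcal B$ if the perturbation is small.
We let the perturbation tend to zero and pass to a subsequence along which the permutation is constant and the solutions converge.
The limit realizes $P$ and lies within distance $\delta$ of $\mathcal B$.

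3. \emph{Two estimates for single blocks.}
Let $\mathcal G$ be the set of all $G\in\St(h+1)$ with a spectrum $\{1,-x_1,\ldots,-x_h\}$, where $x_j\in H_j$.
This set is compact, and its members are irreducible by Lemma~\ref{lem:bins}\,i).
Hence there is $c>0$ such that, for every $G\in\mathcal G$ and every division of its indices into two nonempty parts, some entry between the parts is at least $c$.

Next, let $G,G'\in\mathcal G$ belong to $x$ and $x'$. Since $\det(x_jI_{h+1}+G)=0$, we have
\[
(1+x_j)\prod_{i=1}^h|x_j-x'_i|=\bigl|\det(x_jI_{h+1}+G')-\det(x_jI_{h+1}+G)\bigr| .
\]
The factors with $i\ne j$ are bounded away from zero, and the determinant is Lipschitz continuous on bounded sets. Thus there is $C>0$ with
\begin{equation}\label{eq:lip}
\|x-x'\|_1\le C\,\|G-G'\|_F .
\end{equation}

4. \emph{At most $\e^{O(n)}$ packings are realized within distance $\delta$ of one $B\in\mathcal B$.}
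Fix a matrix $A$ within distance $\delta$ of $B$ which realizes a packing, if there is one.
Let $A'$ be any other such matrix, so that $\|A-A'\|_F\le2\delta$.
We call a block of order $h+1$ of $A'$ \emph{old} if its index set is that of a block of $A$, and \emph{new} otherwise.
There are at most $2^k$ possibilities for the collection of index sets of the old blocks, and this collection determines the number of new blocks.

The index set of a new block meets at least two blocks of $A$, since these have order at most $h+1$.
By Step 3, the new block contains an entry of size at least $c$ at a position where $A$ vanishes.
Hence there are at most $4\delta^2/c^2$ new blocks.
Their types can be chosen in at most $M^{4(h-1)\delta^2/c^2}=\e^{O(n)}$ ways.

For each old block, let $\nu$ and $\nu'$ be the integer vectors of its types in $A$ and $A'$.
By \eqref{eq:lip} and the Cauchy--Schwarz inequality, we obtain
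\[
\sum_{\text{old blocks}}\|\nu-\nu'\|_1\le\frac{CM}{\kappa}\sqrt k\,\|A-A'\|_F\le\frac{2C}{\kappa}M\sqrt n\,\delta=O(n).
\]
For an integer $R\ge0$, the number of vectors in $\mathbb Z^n$ with $\ell_1$-norm at most $R$ does not exceed $2^n\binom{n+R}{n}\le2^{2n+R}$.
So the types of the old blocks can also be chosen in at most $\e^{O(n)}$ ways.
Together, these choices determine the packing of $A'$.

5. \emph{Conclusion.}
By Steps 2 and 4, it holds that $|\mathcal B|\ge|\mathcal P|\,\e^{-O(n)}$.
Since $k\ge(n-2h)/(h+1)$, the estimates \eqref{eq:h} and \eqref{eq:many} give $|\mathcal B|\ge n^{\gamma'n}$ for all sufficiently large $n$.
\end{proof}

\end{document}
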